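\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of {#1}:~~}}{\hfill\(\square\)\par\medskip}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\dist}{\mathrm{dist}}

\title{Impossibility results for approximate Markov networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov networks are used to model data that satisfy the conditional independences of a graph only approximately. One would hope that such data are close to a distribution that satisfies them exactly. This is true for trees and for chordal graphs, and several classical learning guarantees rest on it.

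We prove that it fails for every other graph. On each non-chordal graph there is a distribution that violates every prescribed independence by at most $\epsilon$ nats, yet has total variation distance at least $1-\epsilon$ from every Markov distribution, including those with zeros. Alphabets of size polynomial in $1/\epsilon$ suffice. We also determine exactly which graphs admit an alphabet-free guarantee for the local and the pairwise Markov properties. The failure persists for $n$ binary variables, with $\epsilon=e^{-\Omega(n)}$ on graphs of degree three and $\epsilon=e^{-\Omega(n^{1/3})}$ on the square grid.

Kenig and Suciu left open how information measures of constraint violation relate to the cost of repairing the data. Our results show that, already for two constraints on four variables, a small violation gives no nontrivial alphabet-free bound on that cost.
\end{abstract}

\section{Introduction}
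A Markov network describes a distribution by a graph in which separation stands for conditional independence. Real data seldom satisfy an independence exactly, and a finite sample could not confirm that they do. In practice one estimates conditional mutual informations and accepts the graph when they are small.

For a tree this is sound. The divergence of a distribution from the best model on that tree is a sum of conditional mutual informations, and the same holds for chordal graphs \cite{CL,NB,CG}. So the data can be \emph{repaired}: a small change makes every independence exact. For more general constraints, Kenig and Suciu \cite{KS} developed a theory of approximate independence based on the same measure, and left open its connection to the amount of repair needed. We make that question precise for Markov networks and answer it for every graph. Our main finding is that \emph{outside the chordal case, almost all of the data may have to be changed}.

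The idea comes from algorithmic fairness. Lechner, Ben-David, Agarwal and Ananthakrishnan \cite[Lemma~1]{LBAA} consider two binary labelings, each of which satisfies equalized odds when the other is taken as the ground truth. By passing probability ratios from one cell of the joint table to the next, they show that the protected groups must have equal base rates. The argument needs the labelings to sometimes agree and sometimes disagree, but it does not matter how rarely they disagree. Exact independences, imposed in two directions, carry information through cells of negligible mass.

Conditional mutual information, in contrast, weighs each cell by its mass. We therefore hide a contradiction in cells that are almost never observed. The difficulty is that a repair could simply delete those cells. Our constructions are arranged so that this is impossible without also giving up almost all the typical cells.

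This does not conflict with the known algorithms for learning Markov networks on general graphs (e.g., \cite{Bre}). They assume that the data come from a Markov network. We show that checking the independences of the graph cannot justify this assumption, even approximately.

\subsection{What is an \textit{approximate Markov network}?}
There are two natural readings of the term.
\begin{description}
\item[Small violation] Each independence prescribed by the graph has small conditional mutual information. This is what independence tests examine.
\item[Small distance] The distribution is close in total variation to one that satisfies all these independences. This is what is needed to use a Markov model in place of the data.
\end{description}
Each reading applies to the \emph{global}, \emph{local} and \emph{pairwise} Markov properties. If both the graph and the alphabets are fixed, compactness shows that the distance tends to zero with the violation. The question is whether a useful bound survives when the alphabets or the graph are large.

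\subsection{Our results}
\begin{enumerate}
\item \emph{The impossibility of repair beyond chordal graphs} (Theorem~\ref{thm:main}). Small violation implies small distance, uniformly over alphabets, exactly for the following graphs: chordal graphs for the global property; split graphs for the local property; and complete graphs with nothing, one edge or one triangle removed for the pairwise property. In all other cases the violation can tend to $0$ while the distance tends to $1$. The negative answer also holds for repairs of relations by inserting and deleting tuples (Corollary~\ref{cor:db}).
\item \emph{The impossibility of repair for binary variables on sparse graphs} (Theorem~\ref{thm:binary}). On cubic expanders and on square grids, no bound of the form $\mathrm{poly}(n)\cdot(\text{violation})^{c}$ with $c>0$ holds.
\item \emph{The impossibility of validating a Markov network by independence tests} (Corollary~\ref{cor:test}), even with exponentially many samples.
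\end{enumerate}

\noindent{\bf Paper road map:} We discuss earlier work in Section~2 and fix definitions in Section~3. Section~4 classifies the graphs, Section~5 treats binary variables, and Section~6 draws the consequence for testing. The Appendix proves the positive cases and an estimate for the Ising model.

\section{Related Work}
The closest work concerns approximate \emph{implication}. Kenig and Suciu \cite{KS} prove that when saturated independence statements (those that mention all the variables) imply another statement, the violation of the conclusion is bounded linearly by the violations of the premises. All our statements are saturated. Thus our examples nearly satisfy every independence implied by the model, while being far from every member of it. Kenig \cite{Ken} proves that the intersection axiom has no approximate version, so the approximate pairwise property does not give the approximate global one. Our main examples are stronger in that they are granted the whole approximate global property. Repairing data to enforce an independence is also a method for achieving fairness \cite{SRHS}.

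It is classical that a globally Markov distribution on the four-cycle need not factorize \cite{Mou}, and need not even be a limit of factorizing distributions \cite{Lau,GMS}. Those examples are at distance zero from the Markov distributions. We must exclude all such irregular distributions as repairs, so we cannot appeal to the Hammersley--Clifford theorem.

The general form of the lemma of \cite{LBAA} is known as the double Markov property; see \cite{Boe} for its history. Kaced and Romashchenko \cite{KR} showed that some information inequalities that hold under exact independences have no robust version. We borrow their use of points and lines over a finite field. For quantum states, repair fails already on a three-vertex path \cite{ILW}. One of our positive cases, Lemma~\ref{lem:triangle}, is a total variation relative of results on extracting common information \cite{MMRV} and of the natural latents of \cite{WL}.

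Section~5 uses metastable states of the Ising model. It is known that such a state can have nearly the same single-site conditionals as its Gibbs measure while being far from that measure \cite{JLMV,LMRRW}. We show that one can nearly satisfy \emph{every} separation statement while being far from \emph{every} Markov distribution on the graph. To our knowledge, neither this nor the classification in Theorem~\ref{thm:main} has appeared before.

\section{Formal Setup}
Let $G$ be a graph on a set $V$ of $n$ vertices, and let $N(v)$ be the set of neighbors of $v$. Each vertex carries a variable with a finite alphabet, and $p,q$ denote joint distributions of these variables. Logarithms are natural. We use the overlap and the Bhattacharyya coefficient,
\[
\ov(p,q)=\sum_x\min\{p(x),q(x)\}=1-\TV(p,q),\qquad \BC(p,q)=\sum_x\sqrt{p(x)q(x)}.
\]
Recall that $\ov\le\BC\le\sqrt{1-\TV^2}$, and that $\TV\le\sqrt{\KL/2}$ (Pinsker's inequality).

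\subsection{Notions of the Markov property}
A \emph{statement} $S_1\indep S_2\mid S_0$ is given by a partition of $V$ into three sets, with $S_1$ and $S_2$ non-empty. It holds for $q$ if and only if $q(x)$ is a nonnegative function of $x_{S_1\cup S_0}$ times a nonnegative function of $x_{S_2\cup S_0}$. We use the standard identity
\begin{equation}\label{eq:proj}
I_p(S_1;S_2\mid S_0)=\min\{\KL(p\|q): q \text{ satisfies } S_1\indep S_2\mid S_0\}.
\end{equation}

\begin{defn}[Markov properties]
The \emph{global} property of $G$ consists of all statements with no edge between $S_1$ and $S_2$. Among these, the \emph{local} property consists of those with $S_1=\{v\}$ and $S_0=N(v)$ for some $v$. The \emph{pairwise} property consists of those with $|S_1|=|S_2|=1$.
\end{defn}
A separation that omits some vertices extends to a partition with the same $S_0$, and this can only increase its conditional mutual information. So nothing is lost by considering only partitions.

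\subsection{Violation and repair}
\begin{defn}[Repairable property]
Fix a graph and one of its Markov properties. Let $\viol(p)$ be the largest value of $I_p(S_1;S_2\mid S_0)$ over the statements of the property (zero if there are none). Let $\dist(p)$ be the least value of $\TV(p,q)$ over all $q$ that have the property. The property is \emph{repairable} if for every $\delta>0$ there is an $\epsilon>0$ such that, for all finite alphabets, $\viol(p)\le\epsilon$ implies $\dist(p)\le\delta$.
\end{defn}

\begin{clm}\label{clm:pad}
For each of the three properties, $\viol(p)$ and $\dist(p)$ are unchanged if (a) the alphabets are enlarged, or (b) $p$ is extended from an induced subgraph to the whole graph by making the new variables constant.
\end{clm}
\begin{proofof}{Claim~\ref{clm:pad}}
(a) Suppose $q$ has the property on the larger alphabets and $\ov(p,q)>0$. Conditioning $q$ on the product of the original alphabets preserves each factorization and does not decrease the overlap.
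(b) By (a), we may give the new variables alphabets of size one. Each statement for the graph then becomes either trivial or a statement of the same property for the subgraph. Every statement for the subgraph arises in this way.
\end{proofof}

Both $\viol$ and $\dist$ are continuous in $p$. Hence each example below can be made strictly positive by mixing in a small enough amount of the uniform distribution.

\section{Can every approximate Markov network be repaired?}
We begin with the two constraints considered in \cite{LBAA}. Let $X$ and $Y$ be labelings and let $Z$ be a protected attribute. Equalized odds in both directions means $Z\indep X\mid Y$ and $Z\indep Y\mid X$. If $q$ satisfies both, then
\begin{equation}\label{eq:twoway}
q(z\mid x)=q(z\mid x,y)=q(z\mid y)\qquad\text{whenever } q(x,y)>0.
\end{equation}
For variables with many values, this rigidity rules out repair.

\begin{clm}\label{clm:three}
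For every integer $s\ge2$ there is a distribution $p$ of $(X,Y,Z)$ with $I_p(Z;X\mid Y)=I_p(Z;Y\mid X)\le 1/(s-1)$, such that $\ov(p,q)\le 3/s$ for every $q$ that satisfies $Z\indep X\mid Y$ and $Z\indep Y\mid X$.
\end{clm}
\begin{proofof}{Claim~\ref{clm:three}}
Let $X$ be a uniform string of length $s^2$ over an alphabet of size $s^4$. Independently, pick a uniform set $T$ of $s$ positions and a uniform position $J\notin T$. Obtain $Y$ from $X$ by redrawing the symbols in $T$, and let $Z=(J,X_J)=(J,Y_J)$. The law is symmetric in $X$ and $Y$. By data processing,
\[
I_p(Z;Y\mid X)\le I(J;T)=\log\frac{s}{s-1}\le\frac1{s-1}.
\]

Let $q$ satisfy both statements. Define the lists $\Lambda(x)=\{z:q(z\mid x)>s^{-3}\}$ and $\Lambda'(y)=\{z:q(z\mid y)>s^{-3}\}$, taking a list to be empty if its argument has $q$-probability zero. Each list has at most $s^3$ members. Let $E$ be the event that $\Lambda(x)=\Lambda'(y)$ and $z$ belongs to this list. Then
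\[
\ov(p,q)\le q(\mathrm{supp}(p)\setminus E)+p(E).
\]
By \eqref{eq:twoway}, the two lists agree $q$-almost surely. Only $s^2$ values of $z$ occur together with a given $x$ in $\mathrm{supp}(p)$. So the first term is at most $s^2\cdot s^{-3}=1/s$.

For the second term, call a position $j$ marked if $(j,X_j)\in\Lambda(X)$. On $E$ the position $J$ is marked, so one of the following happens.
\begin{itemize}
\item Case 1: $J$ is the only marked position in $T\cup\{J\}$. Given $X$ and this set, $J$ is uniform in the set. So this has probability at most $1/(s+1)$.
\item Case 2: $(j,X_j)\in\Lambda'(Y)$ for some $j\in T$. Given $Y$ and $T$, each such $X_j$ is uniform. So this has probability at most $s^3/s^4$.
\end{itemize}
The three bounds add up to at most $3/s$.
\end{proofof}

In this example the global property of the underlying graph, which includes $Z\indep(X,Y)$, is badly violated. One might expect repair to become possible once all separation statements nearly hold. Our main theorem shows that this is so only for chordal graphs. Recall that a graph is \emph{chordal} if it has no induced cycle of length four or more. It is \emph{split} if its vertices can be partitioned into a clique and an independent set.

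\begin{thm}\label{thm:main}
Let $G$ be a graph on $n$ vertices.
\begin{enumerate}
\item The global property is repairable if and only if $G$ is chordal.
\item The local property is repairable if and only if $G$ is split.
\item The pairwise property is repairable if and only if the edge set of the complement of $G$ is empty, a single edge, or a triangle.
\end{enumerate}
In each repairable case, $\dist(p)\le21\sqrt{n\,\viol(p)}$ for all $p$. In each other case, for every $\epsilon\in(0,1)$ there is a strictly positive $p$ with $\viol(p)\le\epsilon$ and $\dist(p)\ge1-\epsilon$. For the global property, alphabets of size $O(\epsilon^{-12})$ suffice.
\end{thm}

The main ingredient is an example for the four-cycle, where each of two pairs of variables is independent given the other pair. One statement forces a repair to keep certain rare cells. The other statement then forces it to add more mass around those cells than it has.

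\begin{lem}\label{lem:cycle}
Let $r$ be a prime. Choose, independently and uniformly, an affine map $L:\F_r^2\to\F_r^2$, a non-vertical line $\ell\subset\F_r^2$ and a point $y\in\F_r^2$. Let $p$ be the law of
\[
A=L,\qquad B=(\ell,L|_\ell),\qquad C=L,\qquad D=(y,L(y)).
\]
Then $B$ and $D$ are independent given $L$, and $H(L\mid B,D)=(2\log r)/r$. Every $q$, possibly on larger alphabets, that satisfies $B\indep D\mid A,C$ and $A\indep C\mid B,D$ has $\BC(p,q)\le2/\sqrt r$.
\end{lem}
\begin{proofof}{Lemma~\ref{lem:cycle}}
Independence given $L$ is immediate. If $y\notin\ell$, then $(B,D)$ determines $L$. If $y\in\ell$, which has probability $1/r$, then $r^2$ equally likely maps remain. This gives the entropy.

There are $r^6$ maps, $r^2$ lines and $r^2$ points, so $p$ is uniform on $r^{10}$ tuples. For the tuple $x$ produced by $(L,\ell,y)$, put $\rho(L,\ell,y)=\sqrt{r^{10}q(x)}$. With expectations over uniform $(L,\ell,y)$, we have
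\[
\ex[\rho]=\BC(p,q),\qquad \ex[\rho^2]\le1.
\]

\emph{The first statement.} Since $B\indep D\mid A,C$, we can write $\rho(L,\ell,y)=f_L(\ell)g_L(y)$. Let $\|\cdot\|$ denote the $L^2$ norm under the uniform distribution, and let $\bar g_L(\ell)$ be the average of $g_L$ over $\ell$. The $r$ points $(u,au+b)$, $u\in\F_r$, of a random non-vertical line are pairwise independent. Hence, for fixed $L$, the variable $\bar g_L(\ell)$ has mean $\ex_y g_L(y)$ and variance at most $\|g_L\|^2/r$. By Cauchy--Schwarz,
\[
\big|\ex_\ell[f_L(\ell)\bar g_L(\ell)]-\ex_\ell f_L(\ell)\,\ex_y g_L(y)\big|\le \|f_L\|\,\|g_L\|/\sqrt r .
\]
Averaging over $L$, and using $\ex_L[\|f_L\|\|g_L\|]\le\sqrt{\ex[\rho^2]}\le1$, we get
\begin{equation}\label{eq:first}
\ex[\rho]\le\ex[\rho\mid y\in\ell]+1/\sqrt r .
\end{equation}

\emph{The second statement.} Group the $r^9$ triples with $y\in\ell$ by the value $(b,d)$ of $(B,D)$. This gives $r^7$ classes, each containing $r^2$ different maps $L$. Let $\bar\rho_{bd}$ be the average of $\rho$ over a class. Since $A\indep C\mid B,D$, for fixed $(b,d)$ we can write $q(a,b,c,d)=\alpha(a)\gamma(c)$ with $\alpha,\gamma\ge0$. By Cauchy--Schwarz,
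\[
q(b,d)=\sum_a\alpha(a)\sum_c\gamma(c)\ \ge\ \Big(\sum_{L\text{ in the class}}\sqrt{\alpha(L)\gamma(L)}\Big)^2=\big(r^2\cdot r^{-5}\bar\rho_{bd}\big)^2=r^{-6}\bar\rho_{bd}^{\,2}.
\]
Summing over the $r^7$ classes and applying Jensen's inequality gives $1\ge r\,(\ex[\rho\mid y\in\ell])^2$. Together with \eqref{eq:first}, this proves the lemma.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
The positive cases are Lemmas~\ref{lem:chordal} and~\ref{lem:triangle} in the Appendix. For the negative cases, Claim~\ref{clm:pad} lets us work on an induced subgraph.

\emph{Global property.} Take an induced cycle $v_1,\dots,v_k$ with $k\ge4$. Place the variable $B$ of Lemma~\ref{lem:cycle} on $v_2$, place $D$ on $v_k$, and place a copy of $L$ on every other vertex. All these variables are mutually independent given $L$. So a statement holds exactly if $S_0$ contains a copy of $L$. A separating set in a cycle has at least two vertices, so the only other possibility is $S_0=\{v_2,v_k\}$. Its violation is $H(L\mid B,D)\le2/\sqrt r$.

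A globally Markov $q$ satisfies
\begin{equation}\label{eq:two}
v_1\indep\{v_3,\dots,v_{k-1}\}\mid \{v_2,v_k\}\qquad\text{and}\qquad v_2\indep v_k\mid\{v_1,v_3,\dots,v_{k-1}\}.
\end{equation}
Treat $(v_3,\dots,v_{k-1})$ as the single variable $C$, identifying $(L,\dots,L)$ with $L$. Lemma~\ref{lem:cycle} gives $\dist(p)\ge1-2/\sqrt r$. Now take the least prime $r>4/\epsilon^2$. All alphabets have size at most $r^6=O(\epsilon^{-12})$.

\emph{Local property.} A graph that is not split has an induced four-cycle, an induced five-cycle, or an induced pair of disjoint edges \cite{FH}. For the cycles we use the distribution above. The first statement in \eqref{eq:two} is the local statement at $v_1$, and the second follows from the local statement at $v_2$. So the same bound applies. For two disjoint edges we use Claim~\ref{clm:three}, placing $X$ and $Y$ on one edge and two copies of $Z$ on the other. The local statements at the copies of $Z$ hold exactly. Treating the two copies as one variable, the other two local statements are those of the claim, and the larger alphabet is harmless as in Claim~\ref{clm:pad}(a).

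\emph{Pairwise property.} Suppose the complement of $G$ has two disjoint edges. Place $A,C$ on one of them and $B,D$ on the other. Every pairwise statement on these four vertices, except $A\indep C\mid B,D$, conditions on a copy of $L$ and holds exactly. So Lemma~\ref{lem:cycle} applies. If the complement has no two disjoint edges, its edges form a triangle or a star. The only case left is a star with at least two edges. Place $Z$ on its center and $X,Y$ on two of its leaves, which are adjacent in $G$. The pairwise property on these three vertices consists of the two statements of Claim~\ref{clm:three}.
\end{proofof}

Kenig and Suciu \cite{KS} work with finite relations, and measure violations under the uniform distribution on the tuples. A non-empty relation satisfies a multivalued dependency exactly when this distribution satisfies the corresponding statement.

\begin{cor}\label{cor:db}
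For every prime $r\ge5$ there is a relation $R$ with $r^{10}$ tuples on attributes $A,B,C,D$ that satisfies $AC\twoheadrightarrow B$ and violates $BD\twoheadrightarrow A$ by $(2\log r)/r$ nats, such that enforcing both dependencies takes at least $(1-2/\sqrt r)|R|$ insertions and deletions.
\end{cor}
\begin{proofof}{Corollary~\ref{cor:db}}
Let $R$ be the support of $p$ in Lemma~\ref{lem:cycle}, and let $R'\neq\emptyset$ satisfy both dependencies. Applying the lemma to the uniform distribution on $R'$ gives $|R\cap R'|\le2\sqrt{|R||R'|/r}\le(|R|+|R'|)/\sqrt r$. Hence $|R\triangle R'|\ge(1-2/\sqrt r)(|R|+|R'|)$. The case $R'=\emptyset$ is trivial.
\end{proofof}

\section{Many values vs.\ many variables}
The examples so far use a few variables with many values. We now show that the same failure occurs for binary variables on sparse graphs, including the grids used to model images. A \emph{cubic $\phi$-expander} is a $3$-regular graph in which at least $\phi|S|$ edges leave each set $S$ of at most half the vertices. For some fixed $\phi>0$ these exist for all large even $n$ \cite{Bol}.

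\begin{thm}\label{thm:binary}
Fix $\phi>0$. There is a $c>0$ such that the following holds for all large enough $n$. Let $G$ be an $n$-vertex cubic $\phi$-expander and $\epsilon=e^{-cn}$, or let $G$ be the $n$-vertex square grid and $\epsilon=e^{-cn^{1/3}}$. Then there is a strictly positive distribution $p$ on $\{0,1\}^n$ such that
\begin{enumerate}
\item $p$ violates every statement of the global property of $G$ by at most $\epsilon$, and
\item $\TV(p,q)\ge1-\epsilon$ for every $q$ with the local property of $G$, and hence for every $q$ with the global property.
\end{enumerate}
\end{thm}
For expanders, the bound in item 2 is optimal up to the value of $c$. Indeed, point masses are Markov, and one of them has overlap at least $2^{-n}$ with $p$.

We take for $p$ an Ising model held in the phase that its external field disfavors. A Markov distribution that overlaps with $p$ must have nearly the same single-site probability ratios. We then chain these ratios, as in \cite{LBAA}, along a path through configurations that $p$ never produces. This shows that the other phase must be far heavier.

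Both cases follow from one lemma. Let $G$ have maximum degree at most $4$, and let $V$ be partitioned into $t$ \emph{blocks} of $m$ vertices each. Write $|x|$ for the number of ones in $x$. For a block $W$, let $\mathrm{cut}_W(x)$ be the number of edges inside $W$ whose endpoints disagree. Let $\nu_W(x)\propto e^{-\beta\,\mathrm{cut}_W(x)}$ be the Ising measure on $\{0,1\}^W$. Call $I\subseteq V$ \emph{sparse} if the sets $\{v\}\cup N(v)$, $v\in I$, are pairwise disjoint and together contain at most $m/4$ vertices of each block.

\begin{lem}\label{lem:ising}
Suppose that $V$ is a union of at most $200$ sparse sets, and that for some $\beta>0$ and $\theta\in[1,m]$ every block satisfies
\[
\nu_W\big(m/4<|x|<3m/4\big)\le e^{-2\theta}.
\]
Put $\eta=3te^{-\theta}$. Then there is a $p$ on $\{0,1\}^V$ with global violation at most $\eta$, such that every locally Markov $q$ has
\[
\ov(p,q)\le e^{-\theta/4}+\eta+e^{-\kappa t\theta^2/m},
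\]
where $\kappa>0$ depends only on $\beta$.
\end{lem}
\begin{proofof}{Lemma~\ref{lem:ising}}
Define
\[
w(x)=\exp\Big(\frac\theta m|x|-\beta\sum_W\mathrm{cut}_W(x)\Big).
\]
For $S\subseteq\{0,1\}^V$, let $p_S$ be the distribution on $S$ proportional to $w$. Let $\Omega$ be the set of $x$ with at most $m/4$ ones in every block, and let $\Omega'$ be the set with at most $m/2$ ones in every block. We take $p=p_\Omega$.

By symmetry, $\nu_W(|x|\le m/4)\ge(1-e^{-2\theta})/2\ge1/3$. Within a block, the field multiplies weights by a factor between $1$ and $e^\theta$. Since $w$ is a product over blocks, $w(\Omega')/w(\Omega)\le(1+3e^{-\theta})^t\le e^\eta$. Therefore
\begin{equation}\label{eq:sandwich}
\KL(p\|p_S)\le\eta\quad\text{and}\quad\TV(p,p_S)\le\eta\qquad\text{whenever }\Omega\subseteq S\subseteq\Omega'.
\end{equation}

\emph{Step 1: the violation is small.} Fix a statement $S_1\indep S_2\mid S_0$ of the global property. Let $S$ be the set of $x$ that have, in each block, at most $m/4$ ones within $S_1\cup S_0$ and at most $m/4$ ones within $S_2\cup S_0$. Both $w$ and the indicator of $S$ factorize as the statement requires, so $p_S$ satisfies it. As $\Omega\subseteq S\subseteq\Omega'$, equations \eqref{eq:proj} and \eqref{eq:sandwich} bound the violation by $\eta$.

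\emph{Step 2: a repair must have similar conditionals.} Flipping one coordinate changes $\log w$ by at most $4\beta+1$. Let $\pi_v(\sigma)$ be the conditional probability under $w$ that $x_v=1$, given $x_{N(v)}=\sigma$. It lies in $[a,1-a]$, where $a=1/(1+e^{4\beta+1})$.

Let $q$ be locally Markov. Define $q_v(\sigma)$ in the same way, setting it to $0$ if $\sigma$ has $q$-probability zero. For every $x$ we then have
\begin{equation}\label{eq:local}
q(x)=q(x_{V\setminus\{v\}})\;q_v(x_{N(v)})^{x_v}\big(1-q_v(x_{N(v)})\big)^{1-x_v}.
\end{equation}
Put $\delta_v=\max_\sigma|q_v(\sigma)-\pi_v(\sigma)|$, let $\sigma_v$ attain the maximum, and let $\chi_v$ be the indicator of $x_{N(v)}=\sigma_v$.

Choose a sparse set $I$ with $\sum_{v\in I}\delta_v^2\ge\frac1{200}\sum_{v\in V}\delta_v^2$. Let $U$ consist of $I$ and its neighbors. Now let $S$ be the set of $x$ that have, in each block, at most $m/4$ ones outside $U$. Then $\Omega\subseteq S\subseteq\Omega'$, and membership in $S$ does not depend on $x_U$.

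No two vertices of $I$ are adjacent. So, given $z=x_{V\setminus I}$, the coordinates in $I$ are independent under both distributions. Their means are $\pi_v(z_{N(v)})$ under $p_S$ and, by \eqref{eq:local}, $q_v(z_{N(v)})$ under $q$. Two Bernoulli laws whose means differ by $\delta$ have $\BC\le e^{-\delta^2/2}$. By Cauchy--Schwarz,
\[
\BC(p_S,q)\le\sum_z\sqrt{p_S(z)q(z)}\;e^{-\frac12\sum_{v\in I}\delta_v^2\chi_v}\le\Big(\ex_{p_S}\,e^{-\sum_{v\in I}\delta_v^2\chi_v}\Big)^{1/2}.
\]
Under $p_S$, each coordinate in $U$ takes either value with probability at least $a$ given all the others. So for $v\in I$, the event $\chi_v=1$ has probability at least $a^4$ given the coordinates outside $N(v)$. The sets $N(v)$, $v\in I$, are disjoint. Hence the last expectation is at most
\[
\prod_{v\in I}\big(1-a^4(1-e^{-\delta_v^2})\big)\le \exp\Big(-\frac{a^4}2\sum_{v\in I}\delta_v^2\Big).
\]
With \eqref{eq:sandwich}, this gives
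\begin{equation}\label{eq:far}
\ov(p,q)\le\eta+\exp\Big(-\frac{a^4}{800}\sum_{v\in V}\delta_v^2\Big).
\end{equation}

\emph{Step 3: similar conditionals favor the other phase.} Fix a block $W$. Put $\Delta_W=\sum_{v\in W}\delta_v$ and $F=\{v\in W:\delta_v\le a/2\}$, so that $|W\setminus F|\le2\Delta_W/a$. For $v\in F$ and \emph{every} $\sigma$, we have $q_v(\sigma)\in[a/2,1-a/2]$, and the log-odds of $q_v(\sigma)$ and $\pi_v(\sigma)$ differ by at most $4\delta_v/a$. So if $x'$ is any configuration $x$ flipped at $v\in F$, then \eqref{eq:local} gives
\[
q(x')/w(x')\ge e^{-4\delta_v/a}\,q(x)/w(x).
\]
Let $x^F$ be $x$ flipped on all of $F$. Chaining the inequality over $F$ yields
\[
q(x^F)\ge e^{-4\Delta_W/a}\,q(x)\,w(x^F)/w(x).
\]
For $x\in\Omega$, flipping all of $W$ preserves the cuts and multiplies $w$ by at least $e^{\theta/2}$. Flipping back a vertex of $W\setminus F$ loses a factor of at most $e^{4\beta+1}$. Thus $q(x^F)\ge e^{\theta/2-K\Delta_W}q(x)$ for $x\in\Omega$, where $K=(8\beta+6)/a$. The map $x\mapsto x^F$ is injective, so summing over $\Omega$ gives
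\[
\ov(p,q)\le q(\Omega)\le e^{K\Delta_W-\theta/2}.
\]

If some block has $\Delta_W\le\theta/(4K)$, the overlap is at most $e^{-\theta/4}$. Otherwise, Cauchy--Schwarz in each block gives $\sum_v\delta_v^2\ge t\theta^2/(16K^2m)$. Then \eqref{eq:far} proves the lemma with $\kappa=a^4/(12800K^2)$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:binary}}
\emph{Expanders.} Use a single block, with $m=\theta=n$ and $\beta=12/\phi$. A configuration with $n/4<|x|<3n/4$ cuts at least $\phi n/4$ edges, and the normalizing constant of $\nu_V$ is at least $1$. So these configurations have probability at most $2^ne^{-3n}\le e^{-2n}$.

Greedily color the vertices with $10$ colors so that vertices within distance two get different colors. For $n\ge80$, each color class splits into $20$ sets of size at most $n/16$, and these sets are sparse. Lemma~\ref{lem:ising} now bounds both the violation and the overlap by $e^{-\Omega(n)}$.

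\emph{Grids.} Let $s=\lfloor n^{1/6}\rfloor$ and $k=s^2$. By Claim~\ref{clm:pad}, it suffices to treat a subgrid of side $s^3$. Divide it into $t=k$ square blocks of side $k$, so that $m=k^2$. By Lemma~\ref{lem:peierls} in the Appendix, we may take $\beta=10$ and $\theta=k/16$.

The $100$ residue classes of the coordinates modulo $10$ are sparse for $k\ge10$. Indeed, a class and its neighbors lie in five classes, each having at most $k^2/25$ vertices in a block. Since $t\theta^2/m=k/256$, Lemma~\ref{lem:ising} bounds both quantities by $e^{-\Omega(k)}=e^{-\Omega(n^{1/3})}$.
\end{proofof}

\section{Impossibility of validating a Markov network by independence tests}
A test of a statement has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ under every distribution that satisfies the statement.

\begin{cor}\label{cor:test}
Let $G$, $\epsilon$ and $p$ be as in Theorem~\ref{thm:binary}. Run $M$ tests of separation statements of $G$, with levels summing to $\alpha$, on $N$ independent samples from $p$. The probability that any test rejects is at most $\alpha+M\sqrt{N\epsilon/2}$. Yet a single sample distinguishes $p$ from any given locally Markov distribution, with total error probability at most $\epsilon$.
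\end{cor}
\begin{proofof}{Corollary~\ref{cor:test}}
By \eqref{eq:proj}, each tested statement is satisfied by some $q$ with $\KL(p^{\otimes N}\|q^{\otimes N})\le N\epsilon$. Pinsker's inequality and a union bound give the first assertion. The second holds because the least total error of a one-sample test between two distributions equals their overlap.
\end{proofof}

On expanders, the first bound stays close to $\alpha$ even when $M$ and $N$ are both $e^{cn/4}$.

\section{Conclusion}
Nearly satisfying each independence of a Markov network is different from being near the network. For the global property, an alphabet-free guarantee exists only for chordal graphs, which are the undirected models that can also be written as Bayesian networks. Restricting to binary variables and small degree does not restore a useful guarantee. In each example, an exact model must remain consistent on configurations that the data almost never reach, and independence tests do not look there.

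We have not classified arbitrary sets of independence statements. The triangle case of Theorem~\ref{thm:main} shows that such a classification must include models that are not Bayesian networks. We also do not know the best exponent for the grid.

\section*{Appendix}
\subsection*{The positive cases of Theorem~\ref{thm:main}}
The first lemma is the standard junction tree argument \cite{NB,CG}, included for completeness. It also covers the pairwise property of a graph with at most one missing edge, since such a graph is chordal and its pairwise and global properties coincide.

\begin{lem}\label{lem:chordal}
For the global property of a chordal graph, and for the local property of a split graph, $\dist(p)\le\sqrt{n\,\viol(p)/2}$.
\end{lem}
\begin{proofof}{Lemma~\ref{lem:chordal}}
The vertices of a chordal graph can be ordered so that the earlier neighbors $P_v$ of each vertex $v$ form a clique \cite{Lau}. Let $R_v$ be the set of the other vertices earlier than $v$. Put $q(x)=\prod_vp(x_v\mid x_{P_v})$, choosing undefined conditionals arbitrarily. This is a product of functions on cliques, so it has the global property. By the chain rule,
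\[
\KL(p\|q)=\sum_vI_p(v;R_v\mid P_v).
\]
The set $P_v$ separates $v$ from $R_v$. Otherwise, take a shortest path from $v$ to $R_v$ that avoids $P_v$. It has interior vertices, all later than $v$. The two path neighbors of the latest one are adjacent, which gives a shorter path. So each term is at most the global violation.

For a split graph, order the clique first. The terms of the clique vertices vanish. Every other vertex has $P_v=N(v)$, so its term is at most the local violation. In both cases Pinsker's inequality finishes the proof.
\end{proofof}

\begin{lem}\label{lem:triangle}
If the edges of the complement of $G$ form a triangle, then the pairwise property satisfies $\dist(p)\le21\sqrt{3\,\viol(p)}$.
\end{lem}
\begin{proofof}{Lemma~\ref{lem:triangle}}
Let $X,Y,Z$ be the variables of the triangle. It suffices to treat $V=\{X,Y,Z\}$ and to show that $\dist(p)\le21\sqrt\epsilon$, where $\epsilon$ is the sum of the three violations. The general case follows by repairing separately for each value of the remaining variables and applying Jensen's inequality.

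Put $\delta=\sqrt{\epsilon/2}$. We may assume that $15\delta<1$. By Pinsker's inequality, $p$ is within $\delta$ of each of
\[
p_1=p(x)p(y|x)p(z|x),\qquad p_2=p(x)p(y|x)p(z|y),\qquad p_3=p(z)p(x|z)p(y|z).
\]
Comparing $p_1$ with $p_2$ and with $p_3$ gives $\ex\,\TV(p_{Z|X},p_{Z|Y})\le2\delta$ and $\ex\,\TV(p_{Y|X},p_{Y|Z})\le2\delta$.

We use correlated sampling \cite{KT,Hol}: finitely many distributions on a finite set can be coupled so that any two of the samples differ with probability at most twice their total variation distance. Apply this to all the laws $p_{Z|X=x}$ and $p_{Z|Y=y}$, independently of $(X,Y,Z)$, and call the samples $f(x)$ and $g(y)$. Let $\alpha_u=p_{Y|Z=u}$. For each outcome of $f$ and $g$, define
\[
e_1=p\big(f(X)\ne g(Y)\big),\qquad e_2=\ex_X\,\TV(p_{Y|X},\alpha_{f(X)}).
\]
On average, $e_1\le4\delta$. On average also $e_2\le2\delta$, because $(X,f(X))$ has the law of $(X,Z)$. Fix $f$ and $g$ with $e_1+e_2\le6\delta$.

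Let $\gamma_u=\sum_y\alpha_u(y)\,p_{Z|Y=y}$. Replacing $p(y|x)$ by $\alpha_{f(x)}(y)$ in $p_2$ and summing out $y$ shows that $\ex\,\TV(p_{Z|X},\gamma_{f(X)})\le\delta+e_2$. By comparison with $p_1$, the distribution
\[
p'(x,y,z)=p(x)\,\alpha_{f(x)}(y)\,\gamma_{f(x)}(z)
\]
therefore satisfies $\TV(p,p')\le2\delta+2e_2\le14\delta$.

Under $p_3$, the event $f(X)\ne g(Y)$ has probability at most $e_1+\delta$, and $X$ and $Y$ are independent given $Z$. Choosing the best value of $g(Y)$ for each $z$ gives a function $h$ with $p(f(X)\ne h(Z))\le e_1+\delta$. So the event $E=\{f(X)=g(Y)=h(Z)\}$ fails under $p'$ with probability at most $(2e_1+\delta)+(2\delta+2e_2)\le15\delta$.

Let $q=p'(\,\cdot\mid E)$. Under $q$, each of the three variables determines the common value of $f$, $g$ and $h$, and given that value the variables are independent. Hence $q$ satisfies all three statements, and $\TV(p,q)\le29\delta\le21\sqrt\epsilon$.
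\end{proofof}

\subsection*{The estimate for the grid}
Bounds of the following kind are classical \cite{Sch}. We give a short Peierls argument for the version we need.

\begin{lem}\label{lem:peierls}
Let $\nu$ be the Ising measure with $\beta=10$ on the $k\times k$ grid, and let $m=k^2$. Then $\nu(m/4<|x|<3m/4)\le e^{-k/8}$.
\end{lem}
\begin{proofof}{Lemma~\ref{lem:peierls}}
First, the smaller side of a cut with $j$ edges has at most $j^2$ vertices. This is clear if $j\ge k$. If $j<k$, then some row and some column are uncut, so all uncut rows and columns lie on the same side. The other side lies in the intersection of at most $j$ rows and at most $j$ columns.

A \emph{bond} is a minimal non-empty cut. Let $S_\gamma$ be a smaller side of the bond $\gamma$. Then $|S_\gamma|\le\min\{|\gamma|^2,k^2\}\le k|\gamma|$. Bonds correspond to cycles of the planar dual. Trace such a cycle, starting from the outer face if the cycle visits it. There are at most $4m$ choices for the first directed edge and at most three for each later edge. So there are at most $4m\cdot3^{j-1}$ bonds of size $j$.

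The disagreeing edges of $x$ form a cut, and hence a disjoint union of bonds. Fix one such decomposition $\Gamma(x)$ for each $x$. Modulo $2$, the configuration $x$ equals a constant plus the sum of the indicators of $S_\gamma$ over $\gamma\in\Gamma(x)$. Therefore
\[
\min\{|x|,m-|x|\}\le\Phi(x):=\sum_{\gamma\in\Gamma(x)}|S_\gamma|.
\]
Distinct bonds $\gamma_1,\dots,\gamma_i$ all belong to $\Gamma(x)$ with probability at most $e^{-10(|\gamma_1|+\dots+|\gamma_i|)}$. Indeed, on that event, flipping $S_{\gamma_1},\dots,S_{\gamma_i}$ in turn is an injective map that removes exactly their edges from the cut. Expanding the product below, and using $e^u-1\le ue^u$, we get
\begin{align*}
\ex\,e^{\Phi/k}&=\ex\prod_\gamma\Big(1+\mathbf 1[\gamma\in\Gamma(x)]\,(e^{|S_\gamma|/k}-1)\Big)
\le\exp\Big(\sum_\gamma(e^{|S_\gamma|/k}-1)\,e^{-10|\gamma|}\Big)\\
&\le\exp\Big(\frac{4m}k\sum_{j\ge1}3^{j-1}j^2e^{-9j}\Big)\le e^{k/8}.
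\end{align*}
By Markov's inequality, $\nu(\Phi\ge m/4)\le e^{k/8-k/4}=e^{-k/8}$.
\end{proofof}

\end{document}
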